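# A Dichotomy for Nested Deontic Meta-Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivieri, Governatori, Cristani, Rotolo and Sattar introduced a Defeasible Deontic Logic in which meta-rules enact and exclude rules. They allowed one level of nesting and asked whether deeper nesting is tractable. We observe that their cautious variant can already derive a rule together with its negation, because team defeat does not carry over directly from literals to rules. Three postulates that team defeat satisfies on literals determine a unique extension of it to arbitrary binary conflicts.

Our main theorem classifies this extension for every conflict relation, placed under one further level of meta-rules and their negations. If the relation omits one graph from each of five explicit families, enactment is polynomial and definable in least fixed-point logic. Otherwise it is coNP-complete and, unconditionally, not definable in fixed-point logic with counting.

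We build a coherent and consistent logic on this extension, for finite propositional theories with acyclic superiority, and find its complexity at every depth. Without compensation chains it is polynomial at depth two and $\Delta_2^p$-complete from depth three. With chains of length two it is $\Delta_2^p$-complete from depth two.

## 1 Introduction and Background

A constitution says which statutes may be passed, a statute says which regulations may be issued, and a regulation says what citizens must do. A rule-based model of this hierarchy needs rules that conclude rules, which in turn conclude rules.

Olivieri et al. [12] developed such a model for a single level. They defined two notions of conflict between rules, *simple* and *cautious*, and gave polynomial algorithms for both. One of their reasons for stopping at one level was that the cost of further nesting was unknown, and they left this as an open problem.

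Another problem has to be solved first. Defeasible Logic settles disputes by *team defeat*: a conclusion stands if every applicable rule against it is beaten by some applicable rule for it [1]. This presupposes two teams. Conflicts between rules have no such shape. A rule conflicts with its own negation and with rival rules, and those rivals have negations and rivals of their own. We shall see that the generalisation of team defeat used in [12] is inconsistent.

We therefore ask which notions of conflict admit a tractable form of team defeat. We require three things of it:

- Conflicting conclusions are never both upheld.
- When all conflicts are ranked, a conclusion is refused only in favour of a stronger one that is upheld.
- An unranked conflict is treated by considering both of its possible rankings.

These postulates leave exactly one policy, known in database theory through completion-optimal repairs [15]. Our main result, Theorem 2, is a dichotomy for this policy. It covers every binary conflict relation, taken under one further level of meta-rules and their negations. Five families of induced subgraphs account for all the intractable cases. In those cases no finite set of proof conditions of the usual first-order kind expresses the policy, whether or not P equals NP.

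Theorem 3 then answers the nesting question for the logic that results. In the table, $\ell$ bounds the length of compensation chains, so $\ell=1$ means that there are no compensations.

| Depth | Conflict | $\ell=1$ | fixed $\ell\ge2$ | $\ell$ unbounded |
|---|---|---|---|---|
| 1 | simple | PTIME | PTIME | PTIME |
| 1 | cautious | PTIME | PTIME | $\Delta_2^p$-complete |
| 2 | either | PTIME | $\Delta_2^p$-complete | $\Delta_2^p$-complete |
| $\ge3$ or unbounded | either | $\Delta_2^p$-complete | $\Delta_2^p$-complete | $\Delta_2^p$-complete |

*Table 1. Provability in the logic of Section 4, for finite theories with acyclic superiority.*

In each hard entry, coNP-hardness holds for every logic that enacts rules according to the three postulates. The lower bounds do not apply to logics that give up a postulate, as the cautious proof conditions of [12] do.

## 2 Synopsis and Structure of the Paper

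Section 3 exhibits the inconsistency and derives the policy from the postulates. Section 4 presents the nested language and its proof conditions, and proves coherence and consistency. Section 5 gives the algorithm, the lower bounds and the two classification theorems. Section 6 discusses earlier work, and Section 7 lists what remains open.

Graphs are undirected and loopless. We write $N(W)$ for the set of vertices that have a neighbour in $W$.

## 3 The Conceptual Framework

Let $e$ be a rule or a negated rule that conflicts with no given rule. The cautious variant of [12] derives $e$ whenever an applicable defeasible meta-rule $\beta$ concludes it and every meta-rule $\gamma$ conflicting with $\beta$ is inferior to an applicable meta-rule conflicting with $\gamma$.

**Example 1.** The rules $\alpha\colon a\Rightarrow_{\mathsf C}b$ and $\varphi\colon a\Rightarrow_{\mathsf C}\neg b$ cautiously conflict. Take the theory with the four meta-rules
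$$\mu_1\colon\ \Rightarrow_{\mathsf C}\neg\alpha,\qquad \mu_2\colon\ \Rightarrow_{\mathsf C}\alpha,\qquad \mu_3\colon\ \Rightarrow_{\mathsf C}\varphi,\qquad \mu_4\colon\ \Rightarrow_{\mathsf C}\neg\varphi$$
and $\mu_1>\mu_2>\mu_3>\mu_4$. All four are applicable, and exactly the consecutive ones conflict.

The opponents of $\mu_3$ are $\mu_2$ and $\mu_4$. They are beaten by $\mu_1$ and $\mu_3$, so $\varphi$ is derived. The only opponent of $\mu_4$ is $\mu_3$. It is beaten by $\mu_2$, so $\neg\varphi$ is derived too. Neither expression is given, and the extended superiority relation of [12] is acyclic. This contradicts Theorem 2(4) of the arXiv version of [12].

The fault is that $\mu_2$ defeats $\mu_3$ although its own conclusion has been rejected. To see what should happen, we set aside the syntax of rules.

**Definition 1 (Contest).** A *contest* $K=(G,S,h,>)$ consists of:

1. a finite *conflict graph* $G$, whose vertices are called conclusions;
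2. a finite set $S$ of *proposals*, where $r\in S$ is a proposal *for* the conclusion $h(r)$;
3. an acyclic relation $>$ on $S$ that relates only *conflicting* proposals, that is, proposals for adjacent conclusions.

The contest is *total* if any two conflicting proposals are related. It is *over* a graph if $G$ is isomorphic to an induced subgraph of that graph.

A *policy* assigns to each contest a subset of $h(S)$, its *upheld* conclusions. Our postulates are the following.

- **Consistency.** Upheld conclusions are pairwise non-adjacent.
- **Lex superior.** In a total contest, if $h(r)$ is not upheld, then $h(s)$ is upheld for some $s>r$.
- **Cases.** Let $r,s$ be conflicting and unrelated. A conclusion is upheld iff it is upheld after each of the additions $r>s$ and $s>r$ that preserves acyclicity.

A *ranking* is a linear order of $S$ in which $r$ precedes $s$ whenever $r>s$. Given a ranking $L$, scan it and *select* the conclusion of each proposal unless a neighbour of that conclusion is already selected. The resulting *outcome* $I(L)$ is a maximal independent subset of $h(S)$. Put
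$$U(K)=\bigcap_L I(L).$$
By maximality, $v\in h(S)$ belongs to $U(K)$ iff no outcome contains a neighbour of $v$.

**Proposition 1.** $U$ is the only policy that satisfies the three postulates.

*Proof.* In a total contest, the first two postulates imply that $h(r)$ is upheld iff no $s>r$ has an upheld conclusion. By acyclicity, at most one set satisfies this recursion. Every outcome satisfies both postulates, since a refused proposal is preceded by a conflicting proposal with a selected conclusion, and that proposal is superior by totality. So all outcomes of a total contest coincide, and the postulates force that value.

If $r,s$ are conflicting and unrelated, the rankings of $K$ are those with $r>s$ added together with those with $s>r$ added. Hence $U$ satisfies Cases. It satisfies Consistency because outcomes are independent. Uniqueness follows by induction on the number of unrelated conflicting pairs. ∎

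In Example 1, $U$ upholds $\neg\alpha$ and $\varphi$. The condition of [12] corresponds to a different policy $T$, which upholds $v\in h(S)$ when every proposal for a neighbour of $v$ has a superior. On complementary literals, $T$ is ordinary team defeat.

**Proposition 2.** $T$ is consistent on all contests over a graph iff every component of that graph is complete multipartite. In that case $T=U$ on these contests.

*Proof.* The property of the components passes to induced subgraphs. In a complete multipartite component, the first proposal scanned decides which part is selected. The proposals that can come first are those without a superior. So $v\in h(S)$ lies in all outcomes iff none of them is for a neighbour of $v$. This gives $T=U$.

A connected graph that is not complete multipartite has an edge $vv'$ and a further vertex adjacent to neither end. A nearest such vertex $w$ is at distance two from the edge, say along $w,x,v$. Take one proposal for each of the four vertices, with $r_w>r_x>r_v>r_{v'}$. Then $T$ upholds both $v$ and $v'$. ∎

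Thus team defeat on literals satisfies the postulates, and $U$ agrees with $T$ on every conflict graph on which $T$ is always consistent.

## 4 Defeasible Deontic Logic with Nested Meta-Rules

### 4.1 Language and Conflicting Rules

A rule has the form $\alpha\colon A(\alpha)\hookrightarrow_\Box C(\alpha)$. The arrow is defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The mode $\Box$ is constitutive ($\mathsf C$), obligation ($\mathsf O$) or permission ($\mathsf P$). A *rule expression* is a rule or its negation, and an *item* is a plain literal or a rule expression.

The antecedent $A(\alpha)$ is a finite set of items, each possibly prefixed by $\mathsf O$, $\mathsf P$, $\neg\mathsf O$ or $\neg\mathsf P$. The consequent $C(\alpha)$ is one item or, for $\Rightarrow_{\mathsf O}$, a chain $e_1\otimes\dots\otimes e_n$ of items.

A rule containing only literals has *depth* 0. Any other rule has depth one more than the deepest rule inside it. A *theory* $D=(F,R,>)$ has a finite set of facts, a finite set of given rules, and an acyclic superiority relation on the rules appearing in $R$ at any level. Its depth is the greatest depth in $R$. The language of [12] is that of depth at most 1.

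The *content* of an expression is obtained by erasing all labels. Conflict is a symmetric relation between distinct contents. We take its clauses from [12] and read them at every depth.

**Definition 2 (Conflict).** *Simple conflict* is generated by two clauses.

- **(K1)** A rule conflicts with its negation.
- **(K2)** Two unnegated rules conflict if a rule expression that is an item of one consequent conflicts with an item of the other.

*Cautious conflict* is generated by these and two more, for unnegated rules with the same antecedent and arrow.

- **(K3)** They conflict if their consequents are complementary items and their modes are equal, or are $\mathsf O$ and $\mathsf P$.
- **(K4)** Two defeasible obligation rules conflict if one chain is a proper prefix of the other, or if the chains first differ at complementary items.

A negated rule therefore has exactly one neighbour.

Proofs are sequences of tagged formulas, $\pm\partial_\Box l$ for literals and $\pm\partial^m_\Box e$ for rule expressions. As in [12], a rule $\beta$ is *applicable* once $+\partial^m_{\mathsf C}\beta$ is derived and its antecedent is established. An unprefixed item needs its positive $\mathsf C$ tag, $\Box e$ needs the positive $\Box$ tag of $e$, and $\neg\Box e$ needs the negative one. Applicability at position $i$ of a chain also needs the tags stating that the earlier items are obligatory and violated. A rule is *discarded* once the opposite of a needed tag is derived.

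We keep the proof conditions of [12] for literals. In particular, $+\partial_{\mathsf C}l$ holds if $l$ is a fact. It also holds if the complement of $l$ is not a fact, a defeasible constitutive rule for $l$ is applicable, and each constitutive rule for the complement is discarded or inferior to an applicable one for $l$.

Beyond this, we use three properties of the literal conditions. They can be tested in polynomial time, and they persist as a proof grows. Each negative condition is the strong negation of the positive one, so the two exclude each other while no rule is both applicable and discarded.

### 4.2 Proof Conditions

During a proof, a rule may be neither applicable nor discarded. We therefore need a description of outcomes that separates the proposals $X$ that may be used from the proposals $Y$ whose superiority must be respected.

**Definition 3 (Challenge).** Let $K$ be a contest and $X,Y\subseteq S$. An $(X,Y)$-*challenge* is a pair $(W,\rho)$, where $W$ is an independent set and $\rho$ is a sequence of distinct proposals, such that for every $r$ in $\rho$:

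- **(C1)** every $s\in Y$ with $s>r$ occurs in $\rho$ before $r$;
- **(C2)** if $h(r)\in N(W)$, then some $s\in X$ occurs before $r$ with $h(s)\in W$ adjacent to $h(r)$.

The challenge *secures* $u$ if $u\in W$ and $\rho$ contains a proposal from $X$ for $u$.

**Lemma 1.**

1. Enlarging $X$ or shrinking $Y$ preserves challenges and what they secure.
2. Whether $u$ can be secured depends only on its component.
3. Some $(S',S')$-challenge secures $u$ iff $u$ lies in an outcome of the contest restricted to $S'$.

*Proof.* The first two claims follow directly from (C1) and (C2). For the third, if $u\in I(L)$ then $(I(L),L)$ secures $u$.

Conversely, let $(W,\rho)$ secure $u$. Deleting the proposals outside $S'$ leaves a challenge. By (C1), its sequence is an initial segment of a ranking of $S'$. Suppose that the scan of this segment selects a vertex of $N(W)$, and let $r$ be the first proposal to do so. The proposal $s$ supplied by (C2) is earlier, and all neighbours of $h(s)$ lie in $N(W)$. So $h(s)$ was selected and blocks $h(r)$, a contradiction. No neighbour of $u$ is therefore selected in the segment, and $u$ is selected. ∎

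A theory determines a contest. Its proposals are the pairs $(\beta,i)$ such that $\beta$ appears in $D$ and position $i$ of $C(\beta)$ holds a rule expression. The conclusion is the content of that expression. We put $(\beta,i)>(\gamma,j)$ when $\beta>\gamma$ and the conclusions conflict.

Let $S^\Box$ be the set of proposals of mode $\Box$. Given rules are indisputable, so we omit from $S^{\mathsf C}$ the proposals whose conclusion conflicts with a member of $R$. For a rule expression $e$, define $X$ and $Y$ as follows, where $S^{\mathsf P}[e]$ contains the permission proposals for the content of $e$.

| Mode | $X$ | $Y$ |
|---|---|---|
| $\mathsf C$ | $S^{\mathsf C}$ | $S^{\mathsf C}$ |
| $\mathsf O$ | $S^{\mathsf O}\cup S^{\mathsf P}$ | $S^{\mathsf O}$ |
| $\mathsf P$, simple | $S^{\mathsf O}\cup S^{\mathsf P}[e]$ | same as $X$ |
| $\mathsf P$, cautious | $S^{\mathsf O}\cup S^{\mathsf P}$ | same as $X$ |

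These choices follow [12]. Permissions do not defend obligations, and they oppose each other only in the cautious variant. Let $\mathit{App}$ and $\mathit{Dis}$ be the proposals that are applicable and discarded at the current step.

**Definition 4 (Meta-Proof Conditions).** We may append $+\partial^m_\Box e$ if either

1. $\Box=\mathsf C$ and $e\in R$, or $\Box=\mathsf P$ and $+\partial^m_{\mathsf O}e$ has been derived; or
2. some defeasible proposal in $S^\Box$ concluding $e$ is applicable, and no $(X\setminus\mathit{Dis},\,Y\cap\mathit{App})$-challenge secures a neighbour of $e$.

We may append $-\partial^m_\Box e$ if both

1. $e\notin R$ when $\Box=\mathsf C$, and $-\partial^m_{\mathsf O}e$ has been derived when $\Box=\mathsf P$; and
2. all defeasible proposals in $S^\Box$ concluding $e$ are discarded, or some $(X\cap\mathit{App},\,Y\setminus\mathit{Dis})$-challenge secures a neighbour of $e$.

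On a component with two vertices, these are the usual team defeat conditions. Indeed, by (C2), no opposing proposal can precede the first proposal from $X$ for $u$. So $u$ can be secured iff some proposal from $X$ for $u$ has no superior in $Y$.

On any component whose proposals are all applicable or discarded, Lemma 1 shows that the challenge tests of mode $\mathsf C$ compute $U$ on the applicable proposals in $S^{\mathsf C}$.

### 4.3 Formal Properties

**Theorem 1 (Coherence and Consistency).** In both variants and at every depth, no tagged formula is derivable with both signs. Moreover, for conflicting $e,e'$:

1. if $+\partial^m_{\mathsf C}e$ and $+\partial^m_{\mathsf C}e'$ are derivable, then $e,e'\in R$;
2. $+\partial^m_{\mathsf O}e$ is not derivable together with $+\partial^m_{\mathsf O}e'$ or $+\partial^m_{\mathsf P}e'$;
3. in the cautious variant, $+\partial^m_{\mathsf P}e$ and $+\partial^m_{\mathsf P}e'$ are not both derivable.

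*Proof.* By Lemma 1(1), all conditions persist as a proof grows, so proofs can be concatenated. Consider the first step that completes a pair of opposite tags. Both conditions hold just before it, and there $\mathit{App}\cap\mathit{Dis}=\emptyset$. This is impossible for literals. For rule expressions we have $X\cap\mathit{App}\subseteq X\setminus\mathit{Dis}$ and $Y\setminus\mathit{Dis}\supseteq Y\cap\mathit{App}$, so it is impossible by Lemma 1(1).

If one of $e,e'$ is in $R$, then $S^{\mathsf C}$ has no proposal for the other, which can then be derived only if it is in $R$ too. A permission obtained from an obligation reduces to the case of that obligation. We may thus assume that both formulas come from clause 2.

At the end of a proof containing both, let $S'$ be $Y\cap\mathit{App}$ for the set $Y$ used for $e'$. In each listed case, $S'$ contains a proposal for $e$, and
$$Y\cap\mathit{App}\ \subseteq\ S'\ \subseteq\ X\setminus\mathit{Dis}$$
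holds for the sets of both formulas. An outcome of $S'$ contains either a neighbour of $e$, or $e$ itself, which is a neighbour of $e'$. By Lemma 1, one of the two derivations violates clause 2. ∎

## 5 Algorithms

Once $W$ is fixed, a challenge is easy to find. The difficulty is in choosing $W$. We identify the conflict graphs for which a bounded part of $W$ suffices.

**Definition 5 (Obstructions).** A *ladder* of length $m$ at a vertex $u$ is a list of vertices $x_1,k_1,\dots,x_m,k_m$ such that:

1. $u,k_1,\dots,k_m$ are distinct and pairwise non-adjacent;
2. $x_j$ is adjacent to $u$ and $k_j$, and to no $k_i$ with $i<j$.

This leaves two kinds of pairs unspecified: $x_ix_j$ and $x_ik_j$, for $i<j$. Making each kind uniformly adjacent or uniformly non-adjacent gives four graphs on $2m+1$ vertices.

| | $x_ik_j$ non-adjacent | $x_ik_j$ adjacent |
|---|---|---|
| $x_ix_j$ non-adjacent | subdivided star | bipartite half graph |
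| $x_ix_j$ adjacent | clique with pendant vertices | threshold graph |

These four graphs and the path on $2m+1$ vertices are the five *obstructions of order $m$*. A finite or infinite graph is *tame* if, for some $m$, it has no induced obstruction of order $m$. Otherwise it is *wild*.

Each obstruction contains the smaller ones of its kind. A wild graph therefore contains all obstructions of some one kind.

**Definition 6 (Lift).** For a graph $H$, the graph $H^\uparrow$ has *copies* $v^1,v^2,\dots$ of each vertex $v$ of $H$. Copies are adjacent iff their originals are. Each copy $v^i$ has one further neighbour $\neg v^i$, of degree one.

This is the effect of one level of nesting. If $H$ is the conflict graph of some rule expressions, then $H^\uparrow$ is the conflict graph of the rules $c_{v,i}\Rightarrow_{\mathsf C}v$, with distinct atoms $c_{v,i}$, and their negations.

In a contest, let $Q$ be the set of vertices of degree at most one. For an independent set $W_0$, put
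$$W_0^+=W_0\cup\{v\in Q: v\text{ has a neighbour in }N(W_0)\}.$$
Then $N(W_0^+)=N(W_0)$. The set $W_0^+$ is independent, since an added vertex lying in $N(W_0)$ would have its only neighbour in both $W_0$ and $N(W_0)$.

**Procedure Secure$_\kappa(K,X,Y,u)$.**

1. For each independent set $W_0\ni u$ with at most $\kappa$ vertices:
   - start with the empty sequence $\rho$;
   - while some new proposal satisfies (C1) and (C2) for $W_0^+$, append it to $\rho$;
   - accept if $\rho$ contains a proposal from $X$ for $u$.
2. Reject.

A proposal that can be appended remains appendable as $\rho$ grows. The inner loop therefore collects every proposal that occurs in any challenge with set $W_0^+$. The procedure is sound, and it takes polynomial time for fixed $\kappa$.

**Example 2.** In Example 1, take $X=Y=S$ and $W_0=\{\varphi\}$. Then $W_0^+=\{\varphi,\neg\alpha\}$, and the loop appends $\mu_1,\mu_2,\mu_3$ in turn. This secures $\varphi$, so $\neg\varphi$ is refuted.

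### 5.1 Computational Properties: Upper Bound

**Lemma 2.** An obstruction of order $m+1$ contains one of order $m$ whose vertices have pairwise distinct neighbourhoods in the larger graph. Hence, if $H$ is tame, so is the graph induced by the copies in $H^\uparrow$.

*Proof.* In a path on at least five vertices, all neighbourhoods are distinct. In a ladder, take $u$ and the first $m$ pairs. The vertex $u$ distinguishes the $x_j$ from the other vertices. For $i<j$, the vertex $k_i$ distinguishes $x_i$ from $x_j$, and $x_j$ distinguishes $k_i$ from $k_j$. Finally, $x_{m+1}$ distinguishes $u$ from each $k_i$ with $i\le m$.

Copies of one vertex have the same neighbours among the copies. So an obstruction of order $m+1$ among the copies yields one of order $m$ that projects injectively to $H$. ∎

**Lemma 3 (Small challenges).** For every $m$ there is a $\kappa$ with the following property. If $G-Q$ has no induced obstruction of order $m$ and some $(X,Y)$-challenge secures $u$, then Secure$_\kappa(K,X,Y,u)$ accepts.

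*Proof.* By Ramsey's theorem, choose $q\ge2$ such that every four-colouring of the pairs of a $q$-element set has a monochromatic subset of size $m$. Colour a pair $i<j$ of a ladder by its two unspecified adjacencies. It follows that $G-Q$ has no ladder of length $q$. Put $\kappa=q^{2m+1}$.

*Choice of $W_0$.* Let $(W,\rho)$ secure $u$. Call $w\in W$ *active* if $\rho$ contains a proposal from $X$ for $w$, and call the position of the first such proposal its *time*. For a vertex $x$ with an active neighbour, let $f(x)$ be the earliest such neighbour. Let $W_0$ be the least set that contains $u$ and satisfies
$$x\in N(W_0)\ \text{ and }\ f(x)\notin Q\quad\Longrightarrow\quad f(x)\in W_0 .$$
Its members are active, so $f$ is defined on $N(W_0)$ and $W_0\subseteq W$.

We claim that $(W_0^+,\rho)$ is a challenge. Condition (C1) is unchanged. For (C2), let $r$ occur in $\rho$ with $x=h(r)\in N(W_0^+)=N(W_0)$. By (C2) for $W$, a proposal from $X$ for some active neighbour of $x$ precedes $r$. Hence so does one for $f(x)$. If $f(x)\notin Q$ then $f(x)\in W_0$. If $f(x)\in Q$ then $f(x)\in W_0^+$, because of its neighbour $x$. This proves the claim, and the challenge still secures $u$.

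*Size of $W_0$.* List $W_0$ as $w_0,\dots,w_n$ in order of decreasing time. Each member other than $u$ was added as $f(x)$ for some $x$ adjacent to another member, and that member has a later time. So $w_0=u$, and for each $i\ge1$ we can choose $x_i$ such that:

- $f(x_i)=w_i$;
- $x_i$ is adjacent to some $w_j$ with $j<i$;
- $x_i$ is adjacent to no $w_j$ with $j>i$.

The $x_i$ are distinct, lie outside $W$, and have at least two neighbours each. So the list
$$w_0,\ x_1,\ w_1,\ \dots,\ x_n,\ w_n$$
has no repetitions, and all its members except possibly $w_0$ lie in $G-Q$. Direct every edge between members from left to right. Every member is then reachable from $w_0$.

Each out-degree is at most $q$. This is clear for a vertex in $Q$. Otherwise, let $z$ be $w_i$ or $x_i$. Apart from $w_i$, its out-neighbours are vertices $x_j$ with $j>i$. List the corresponding pairs $x_j,w_j$ by decreasing $j$. The vertex $z$ and these $w_j$ are pairwise non-adjacent. Each $x_j$ is adjacent to $z$ and $w_j$, and to no $w_{j'}$ listed before it. This is a ladder at $z$ in $G-Q$, so it has fewer than $q$ pairs.

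A shortest directed path from $w_0$ is induced, because a chord would be a shortcut. Without $w_0$ it lies in $G-Q$, so it has at most $2m$ further vertices. Therefore
$$|W_0|\le 2n+1\le 1+q+\dots+q^{2m}\le\kappa ,$$
and the procedure tries $W_0$ and accepts. ∎

### 5.2 Computational Properties: Lower Bound

A *choice problem* consists of disjoint non-empty classes $\Omega_1,\dots,\Omega_m$ of *options*, and a symmetric *clash* relation between options of different classes. Some options may be *disabled*. A *solution* chooses one enabled option from each class so that no two chosen options clash.

**Lemma 4.** Let $B$ be any obstruction of order $m$. From a choice problem with $m$ classes, one can construct in polynomial time a contest over $B^\uparrow$ with a conclusion $\neg u$ that $U$ upholds iff there is no solution. Disabling an option $o$ corresponds to deleting a single proposal $p_o$.

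*Proof.* If $B$ is a path, name its vertices $k_1,x_1,\dots,k_m,x_m,u$ in order. In all five cases:

- (a) $u,k_1,\dots,k_m$ are pairwise non-adjacent;
- (b) $x_j$ is adjacent to $k_j$ and to no $k_i$ with $i<j$;
- (c) $x_j$ is adjacent to $u$, or $j<m$ and $x_j$ is adjacent to $k_{j+1}$;
- (d) the $x_j$ are pairwise non-adjacent, or they are all adjacent to $u$.

*Main proposals.* Use one copy of $u$ and of each $x_j$, under the same names, and a copy $k_o$ of $k_j$ for each $o\in\Omega_j$. Introduce the following proposals.

| Proposal | $t$ | $\bar t$ | $g_j$ | $p_o$ and $p'_o$ | $n_o$ |
|---|---|---|---|---|---|
| Conclusion | $u$ | $\neg u$ | $x_j$ | $k_o$ | $\neg k_o$ |

We want to impose these precedences:
$$g_1\to\dots\to g_m\to t,\qquad g_j\to p_o\quad(o\in\Omega_{j+1}),$$
$$n_o\to p'_o,\qquad p'_o\to p_{o'}\quad(o\text{ clashes with }o').$$
They are acyclic, as is seen by listing the $n_o$, the $p'_o$, the $g_j$, the $p_o$ and $t$ in that order.

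*Auxiliary proposals.* Superiority may relate only conflicting proposals. We can put $n_o>p'_o$ directly. To transmit the other precedences, take a spare copy $v^\circ$ of each vertex $v$ of $B$.

Let $r\to s$, where $h(r)$ and $h(s)$ are copies of $a$ and $b$. Note that $a\ne u$. Walk in $B$ from $a$ to $u$ and then from $u$ to $b$. Use the routes $k_j,x_j,u$ in a ladder and the unique routes in a path. For the interior vertices $v_1,\dots,v_n$ of the walk, add new proposals $\delta_i$ for $v_i^\circ$, and put
$$r>\delta_1>\dots>\delta_n>s .$$
Consecutive proposals in this sequence conflict. Finally, for each $v$, add a proposal $z_v$ for $\neg v^\circ$ that is superior to all proposals for $v^\circ$.

Every scan selects $\neg v^\circ$ and never selects $v^\circ$. So the auxiliary proposals do not affect which main conclusions a given order selects. Every ranking respects $\to$. Conversely, an order of the main proposals that respects $\to$ extends to a ranking: put the $z_v$ first, and put each sequence $\delta_1,\dots,\delta_n$ directly after its $r$. In particular, $>$ is acyclic.

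These facts remain true when we delete $p_o$ for each disabled $o$. Each outcome contains exactly one of $u$ and $\neg u$. It remains to show that some outcome contains $u$ iff there is a solution.

*From a solution to an outcome.* Let $o_1,\dots,o_m$ be a solution. First list $n_o,p'_o$ for all unchosen options. Continue with
$$p_{o_1},\,g_1,\,\dots,\,p_{o_m},\,g_m,\,t .$$
Then list the remaining $n_o$, the remaining $p'_o$, the remaining $p_o$, and $\bar t$. This order respects $\to$, because every option that clashes with a chosen one is unchosen.

The first block selects only negations. By (a) and (b), each $k_{o_j}$ is then selected and blocks $x_j$. Hence $t$ selects $u$.

*From an outcome to a solution.* Let $u\in I(L)$. If $k_o\in I(L)$, some proposal for $k_o$ precedes $n_o$, since otherwise $\neg k_o$ would be selected. That proposal is not $p'_o$. So $o$ is enabled and $p_o$ precedes $n_o$.

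It follows that $k_o$ and $k_{o'}$ are not both selected when $o$ and $o'$ clash. Otherwise each of $p_o,n_o,p_{o'},n_{o'},p_o$ would precede the next.

We show by downward induction on $j$ that some $k_o$ with $o\in\Omega_j$ is selected. By (c) and the induction hypothesis, $x_j$ has a neighbour in $I(L)$, so $x_j\notin I(L)$. Some neighbour $y$ of $x_j$ was therefore selected before $g_j$. Now:

- $y$ is not a spare copy;
- $y$ is not an $x_i$, by (d);
- $y$ is not a $k_o$ from an earlier class, by (b);
- $y$ is not $u$ or a $k_o$ from a later class, since its first proposal would be $t$ or $p_o$, and these follow $g_j$.

So $y=k_o$ for some $o\in\Omega_j$. Taking one such option from each class gives a solution. ∎

### 5.3 The Dichotomy

We regard a contest as a finite structure on its conclusions and proposals, with adjacency, $h$ and $>$. LFP denotes least fixed-point logic, and FPC denotes fixed-point logic with counting.

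**Theorem 2 (Dichotomy).** Let $H$ be any graph. Consider deciding whether $v\in U(K)$, where the inputs $K$ range over contests over $H^\uparrow$.

1. If $H$ is tame, the problem is solvable in polynomial time and definable in LFP.
2. If $H$ is wild, the problem is coNP-complete, and no FPC sentence defines it on these contests.

*Proof.* (1) All negations lie in $Q$, so $G-Q$ consists of copies. By Lemma 2, it has no obstruction of some order that depends only on $H$. Take $\kappa$ from Lemma 3. By Lemma 1, $v\in U(K)$ iff $v$ has a proposal and Secure$_\kappa(K,S,S,u)$ rejects for every neighbour $u$ of $v$. This takes polynomial time.

The procedure is also an LFP formula. It uses $\kappa$ existential quantifiers to choose $W_0$, a first-order definition of $W_0^+$, and a least fixed point for the inner loop.

(2) A ranking whose outcome omits $v$ certifies a negative answer. For hardness, recall that $H$ contains all obstructions of one kind. Given a CNF formula, take its clauses as classes and its literal occurrences as options, and let complementary occurrences in different clauses clash. Lemma 4 then reduces unsatisfiability to our problem.

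For non-definability we use the construction of Cai, Fürer and Immerman [5]. Let $\Gamma$ be a connected cubic graph on vertices $1,\dots,m$, and let $\varepsilon\in\{0,1\}$. The options in $\Omega_j$ are the assignments of bits to the three edges at $j$ with even sum, except that at vertex 1 the sum has parity $\varepsilon$. Options from different classes clash if they disagree on a shared edge.

For $\varepsilon=0$, the zero assignments form a solution. For $\varepsilon=1$ there is none, since summing over all vertices counts each edge twice. The theorem of [5] says that every FPC sentence fails to distinguish these two structures for some $\Gamma$, even when the order of the classes is given. Our structures are the ones induced on the middle vertices of the gadgets in [5].

For a fixed kind of obstruction, the construction of Lemma 4 is a first-order interpretation in such a structure. Each vertex of $B$ other than $u$ is named by a tag and a class. Each conclusion, main proposal or $z_v$ is named by a tag and at most one option or class. Each $\delta_i$ is named by its precedence $r\to s$, the leg of the walk, and a vertex of $B$. Adjacency, $h$ and $>$ are first-order in the clash relation and the order of the classes.

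FPC is closed under such interpretations. An FPC definition of $U$ would therefore distinguish the two structures for every $\Gamma$, a contradiction. ∎

Proof conditions of the usual kind quantify over individual rules, test conflict and superiority, and refer positively to earlier steps. What a finite set of them derives is a least fixed point of first-order formulas. Over the lift of a wild relation, no such set satisfies the three postulates, however many auxiliary tags it uses.

### 5.4 The Cost of Nesting

**Theorem 3 (Nesting).** Provability in the logic of Section 4 has the complexity shown in Table 1. In the polynomial entries, the whole extension is computable in polynomial time. At depth three, hardness needs only defeasible constitutive rules.

*Proof.* A theory has polynomially many relevant tagged formulas. Its conflicts can be computed bottom-up over pairs of subexpressions. The proof conditions persist, so applying them until nothing changes gives the extension. The existence of a challenge is an NP question. This proves membership in $\Delta_2^p$ throughout.

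**Polynomial entries.** Negated rules lie in $Q$. By Lemma 3, it suffices to show that the graph $H$ of unnegated rules that can occur as conclusions is tame.

*Depth 1, simple conflict.* The graph $H$ has no edges.

*Depth 1, cautious conflict, fixed $\ell$.* The rules in a component share their antecedent and the first atom of their consequent. At most 12 of them have a single literal as consequent, since there are two arrows, three modes and two signs. The others are defeasible obligation rules. We view their chains as words, with adjacency given by (K4).

This graph of words has no induced path on four vertices. Take four words and their longest common prefix. If the prefix is one of the words, it is adjacent to the other three. Otherwise, split the words by their next letter. If two different atoms occur, the graph is disconnected. If only an atom and its negation occur, the complement is disconnected. None of this holds for a four-vertex path.

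Let $\omega(\ell)$ be the largest size of a clique of non-empty words of length at most $\ell$. A clique uses at most two first letters. Hence $\omega(\ell)\le2+2\omega(\ell-1)$ with $\omega(0)=0$, and $\omega(\ell)<2^{\ell+1}$.

Obstructions are connected. After 12 vertices are deleted from a sufficiently large one, an obstruction of order $2^{\ell+1}$ remains. It is a path, or contains the induced path $k_1,x_1,u,x_2$, or contains a clique of size $2^{\ell+1}$. All three are excluded, so $H$ is tame.

*Depth 2, $\ell=1$.* Components of rules with a literal consequent have at most 12 vertices, as above. Components of depth-0 rule expressions, with negations included, thus have at most 24.

Two rules that conclude rule expressions conflict iff their conclusions do, because (K3) and (K4) are here subsumed by (K1) and (K2). The neighbourhood of such a rule therefore depends only on its conclusion. So each component of $H$ has at most 24 distinct neighbourhoods. By Lemma 2, it has no obstruction of order 13.

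**Hard entries.** Each hard entry contains one of the three languages below. In each, we realise the copies of one kind of obstruction as rules. Their negations then supply the rest of $B^\uparrow$. Differently named atoms are distinct.

*Depth 1, cautious conflict, unbounded chains.* Let $w_j=b_1\otimes\dots\otimes b_j$, with $w_0$ empty. Take rules $a\Rightarrow_{\mathsf O}\cdots$ with the chains
$$x_j^i:\ w_{j-1}\otimes\neg b_j\otimes c_i,\qquad k_j^i:\ w_j\otimes c_i,\qquad u^i:\ w_{m+1}\otimes c_i .$$
No chain is a proper prefix of another. By (K4), a copy of $x_j$ conflicts with the copies of $u$, of $x_{j'}$ for $j'\ne j$, and of $k_{j'}$ for $j'\ge j$. There are no other conflicts. This realises the threshold obstruction.

*Depth 2, $\ell=2$, either variant.* Let $\alpha_j$ be $a_j\Rightarrow_{\mathsf C}b$. Represent the $i$-th copy of the $j$-th vertex of a path by
$$c_{j,i}\Rightarrow_{\mathsf O}\neg\alpha_j\otimes\alpha_{j+1}.$$
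The antecedents are distinct, so only (K1) and (K2) apply. Two of these rules conflict exactly when their indices $j$ are consecutive.

*Depth 3, $\ell=1$, either variant.* Let $\alpha$ be $a\Rightarrow_{\mathsf C}b$, and put
$$e(u)=(a_0\Rightarrow_{\mathsf C}\neg\alpha),\qquad e(x_j)=(a_j\Rightarrow_{\mathsf C}\alpha),\qquad e(k_j)=\neg e(x_j).$$
These expressions induce a subdivided star. Represent $v^i$ by $c_{v,i}\Rightarrow_{\mathsf C}e(v)$.

*From contests to theories.* Take a contest from Lemma 4. Turn each proposal for $e$ into a separately labelled given rule $\Rightarrow_{\mathsf C}e$, and keep the superiority relation.

In these constructions, every rule expression has a well-defined *height*, the number of nested consequents down to a literal. By induction, conflicting expressions have equal height. So no conclusion of the contest conflicts with a given rule, and the proposals made by inner rules lie in other components. By Lemma 1, the theory derives $+\partial^m_{\mathsf C}\neg u$ if there is no solution, and $-\partial^m_{\mathsf C}\neg u$ otherwise. This gives coNP-hardness, and the argument uses only that enactment follows $U$.

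*Completeness for $\Delta_2^p$.* Given a satisfiable CNF formula $\psi(y_1,\dots,y_n)$, it is $\Delta_2^p$-hard to decide whether a specified variable is true in its lexicographically greatest model $M$ [9].

For each $i$, build the theory above for the clauses of $\psi\wedge y_i$, on fresh atoms and with target $u_i$. If $o$ is an occurrence of a literal $l$ over $y_1,\dots,y_{i-1}$, give the rule $p_o$ the antecedent $\{l\}$. Add the two rules
$$\Rightarrow_{\mathsf C}y_i,\qquad \neg u_i\Rightarrow_{\mathsf C}\neg y_i ,$$
with the second superior to the first. They conflict with no conclusion of any contest. Take the union over all $i$. The depth and chain length are unchanged.

Suppose inductively that, for each $j<i$, the literal on $y_j$ true in $M$ is proved and its complement is refuted. Then each $p_o$ of the $i$-th contest is applicable or discarded. The discarded ones are exactly those that contradict the earlier values. So the choice problem has a solution iff these values extend to a model of $\psi\wedge y_i$, that is, iff $y_i$ is true in $M$.

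In that case $\neg u_i$ is refuted, $y_i$ is proved and $\neg y_i$ is refuted. Otherwise $\neg u_i$ is proved, $\neg y_i$ is proved and $y_i$ is refuted. By coherence, $+\partial_{\mathsf C}y_i$ is derivable iff $y_i$ is true in $M$. ∎

The proof also locates the cost of nesting in the recursive clause (K2).

**Corollary 1.** Suppose that (K2) is dropped from Definition 2. Then extensions at unbounded depth are computable in polynomial time, for simple conflict with arbitrary chains and for cautious conflict with fixed $\ell$.

*Proof.* The two tameness arguments for depth 1 apply, with items in place of literals. ∎

## 6 Related Work

Nested rules were introduced into Defeasible Logic by Song and Governatori [14], and meta-rules were used for norm change by Governatori and Rotolo [7]. Algorithms for one level of meta-rules are due to Olivieri et al. [11,12]. Our language, conflict clauses and treatment of the modes come from [12]. We do not adopt its label restriction on defenders or its fallback to priorities between enacted rules. Conflicts beyond complementary literals were considered by Billington [3]. For ordinary propositional Defeasible Logic, Maher [10] proved that inference takes linear time.

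The policy $U$ is not new. Greedy selection along all completions of a partial order goes back to Brewka's preferred subtheories [4]. With priorities restricted to conflicting pairs, the outcomes correspond to the completion-optimal repairs of Staworko, Chomicki and Marcinkowski [15]. They propose postulates for preferred repairs and prove coNP-completeness of query answering. They also prove tractability for one functional dependency, whose conflict graphs are those of Proposition 2. Proposition 1 is an elementary observation in the same spirit.

Puricella and Stewart [13] proved NP-completeness of membership in a greedy solution on partially ordered graphs, for every non-trivial hereditary property testable in polynomial time. Kimelfeld, Livshits and Peterfreund [8] showed that uniqueness of the completion-optimal repair is polynomial. These results vary the property or the constraints, or allow arbitrary graphs. Theorem 2 classifies the conflict relations themselves, in the presence of the copies and negations that meta-rules create. Our ladders are a local variant of the semi-ladder patterns used for domination problems in [6].

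Bienvenu and Bourgaux [2] give a polynomial grounded semantics that approximates the intersection of optimal repairs from below. It is a natural option for wild conflict relations if the postulate Cases is given up.

## 7 Conclusions and Further Developments

Under Consistency, Lex superior and Cases, the tractability of enactment over a lifted conflict relation is governed by five families of graphs. For the conflicts of [12], this places the limit at depth two when there are no compensations. It places the limit at depth one when chains have a fixed length of at least two. Unbounded nesting remains tractable if conflict is not inherited through consequents and, in the cautious variant, chains are bounded.

Each postulate is needed for the lower bound. Upholding everything satisfies all but Consistency. Upholding nothing satisfies all but Lex superior. Using one fixed ranking per contest satisfies all but Cases.

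Two questions remain. The exponent in Lemma 3 comes from Ramsey's theorem and is far too large for practice, so the polynomial entries of Table 1 call for dedicated algorithms. Also, all conflicts here are binary. Norms can be jointly incompatible without any two of them conflicting, and we do not know the corresponding dichotomy for hypergraphs.
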